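# Dimension-free robust estimation of sparse covariance matrices with unequal variances

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Thresholding a robust pilot estimator is known to recover a sparse $p\times p$ covariance matrix with spectral error of order $s_0\{(\log p)/n\}^{(1-q)/2}$, provided that fourth moments are bounded and variances are bounded away from zero. We remove both the dimension and the lower bound on the variances from this result. Under bounded kurtosis, an estimator that adapts to the sparsity attains the bound with $p$ replaced by a quantity no larger than the effective rank, and the new rate is minimax optimal. When sparsity is imposed on the standardized entries, we find the minimax rate, up to absolute constants, for every sequence of scales. Both results extend to $2+\varepsilon$ moments. If the standardized vector has bounded fourth moments in all directions, the minimax rate can be polynomially faster, and we determine it up to logarithmic factors. For variances decaying like $v^{-\beta}$ it has a phase transition at $\beta=1/3$, also for Gaussian data.

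*Some key words*: Adaptive thresholding; Effective rank; Heavy tail; Heteroscedasticity; Median of means; Minimax rate.

## 1. INTRODUCTION

Large covariance matrices are often estimated under the assumption that each variable is appreciably correlated with only a few others. In applications the variables seldom have light tails or comparable variances, and a long list of them may carry only a small share of the total variation. This paper asks how accurately a sparse covariance matrix can then be estimated in spectral norm.

Thresholding was analysed by Bickel & Levina (2008) and El Karoui (2008), and optimal rates were found by Cai & Zhou (2012). To accommodate unequal variances, Cai & Liu (2011) introduced the class

$$\mathcal U_q(s_0)=\Big\{\Sigma:\ \max_u\sum_v(\sigma_{uu}\sigma_{vv})^{(1-q)/2}|\sigma_{uv}|^q\le s_0\Big\},\qquad 0\le q<1,$$

where $0^0=0$. Avella-Medina et al. (2018, Theorems 1 and 3) extended the theory to heavy tails. Suppose that the coordinates have bounded moments of order $2+\varepsilon$ with $0<\varepsilon\le2$, that the variances are bounded away from zero, and that $\log p=o(n)$. Their estimator then has error of order

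$$s_0\{(\log p)/n\}^{\alpha(1-q)},\qquad \alpha=\varepsilon/(2+\varepsilon).\tag{1}$$

The later robust procedures of Ke et al. (2019) and Goes et al. (2020) also involve $\log p$.

Two lines of work avoid the dimension. Without sparsity, the error is governed by the effective rank $\operatorname{tr}(\Sigma)/\|\Sigma\|_2$. This was shown by Koltchinskii & Lounici (2017) for Gaussian data, and by Abdalla & Zhivotovskiy (2022) and Oliveira & Rico (2024) under bounded kurtosis in all directions. These bounds are polynomial in the effective rank. With sparsity and light tails, Al-Ghattas & Sanz-Alonso (2024, 2025) and Al-Ghattas et al. (2025) replaced $(\log p)^{1/2}$ by an expected supremum. Theirs are the closest results that we know of, and we return to them in § 6·2.

Theorem 1 below replaces $\log p$ in (1) by at most the logarithm of the effective rank, using only coordinatewise moments. Theorem 2 gives the minimax rate for each sequence of scales and implies that Theorem 1 is optimal. Theorem 3 treats fourth moments in all directions. Table 1 shows that the gains can be polynomial in the sparsity.

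Table 1. *Order of $n^{1/2}$ times the error when the $v$th variance is of order $v^{-\beta}$, $0<\beta<1$, each row has at most $s$ nonzero entries, and $n,p\ge s^2$*

| Result | Tail assumption | Bound |
|---|---|---|
| Formula (1), ignoring its variance condition | Coordinatewise fourth moments | $s^{1-\beta/2}(\log p)^{1/2}$ |
| Al-Ghattas & Sanz-Alonso (2024) | Sub-Gaussian | $s$ |
| Effective-rank bounds | Directional fourth moments | $p^{(1-\beta)/2}$ |
| Theorem 2 | Coordinatewise fourth moments | $s^{1-\beta}$, sharp |
| Theorem 3, $\beta>1/3$ | Condition 3 | $s^{(1-\beta)/2}$, sharp |
| Theorem 3, $\beta\le1/3$ | Condition 3 | $s^{1-2\beta}$, up to $\log s$ |

We observe $n$ independent copies of $X=(X_1,\ldots,X_p)^{\mathrm T}$, which has covariance matrix $\Sigma^*=(\sigma^*_{uv})$. We write $\sigma_u^2=\sigma^*_{uu}>0$, $T=\operatorname{tr}(\Sigma^*)$ and $[m]=\{1,\ldots,m\}$. We assume that $E(X)=0$; taking differences of pairs of observations, divided by $2^{1/2}$, achieves this and changes only constants. Unless stated otherwise, $c$ and $C$ are absolute positive constants. The minimax error over a class $\mathcal P$ of distributions is

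$$\mathcal R(\mathcal P)=\inf\Big\{x:\ \inf_{\hat\Sigma}\sup_{\mathcal P}\operatorname{pr}(\|\hat\Sigma-\Sigma^*\|_2>x)\le1/8\Big\},$$

where estimators may be randomized.

## 2. ADAPTIVE THRESHOLDING WITHOUT THE DIMENSION

The factor $\log p$ in (1) comes from asking the pilot estimator to be accurate in all entries at once. We ask for accuracy one entry at a time, at an adjustable level $t$.

*Condition* 1. There are known constants $C_0\ge1$ and $\alpha\in(0,1/2]$ with the following property. For each positive integer $t$ such that $\eta_t=C_0(t/n)^\alpha\le1/4$, there is a symmetric pilot estimator $\tilde\Sigma(t)$ with nonnegative diagonal that satisfies

$$\operatorname{pr}\{|\tilde\sigma_{uv}(t)-\sigma^*_{uv}|>x\eta_t\sigma_u\sigma_v\}\le(ex)^{-4t}\qquad(x\ge1;\ u,v\in[p]).$$

The median of means has this property, by a standard argument (Bubeck et al., 2013). For $8t\le n$, form $8t$ disjoint blocks of $\lfloor n/(8t)\rfloor$ observations, and let $\tilde\sigma_{uv}(t)$ be a median of the block averages of $X_uX_v$.

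PROPOSITION 1. *Let $0<\varepsilon\le2$ and $\alpha=\varepsilon/(2+\varepsilon)$. If $E|X_u|^{2+\varepsilon}\le a_u^{2+\varepsilon}$ for all $u$, then the median of means satisfies*

$$\operatorname{pr}\{|\tilde\sigma_{uv}(t)-\sigma^*_{uv}|>200x(t/n)^\alpha a_ua_v\}\le(ex)^{-4t}\qquad(x\ge1).$$

*In particular, Condition 1 holds with $C_0=200\kappa$ whenever*

$$E|X_u|^{2+\varepsilon}\le(\kappa\sigma^*_{uu})^{1+\varepsilon/2}\qquad(u\in[p]).\tag{2}$$

Fix $\delta\in(0,1)$. Let $t_0=\lceil\log(2/\delta)\rceil$, and let $t_1$ be the largest integer with $\eta_{t_1}\le1/4$. For $t_0\le t\le t_1$, define $\hat\Sigma(t)$ by

$$\hat\sigma_{uv}(t)=\mathcal S_{\lambda_{uv}}\{\tilde\sigma_{uv}(t)\},\qquad\lambda_{uv}=2\eta_t\{\tilde\sigma_{uu}(t)\tilde\sigma_{vv}(t)\}^{1/2},$$

where $\mathcal S_\lambda(y)=\operatorname{sgn}(y)(|y|-\lambda)_+$. We select the level in the manner of Goldenshluger & Lepski (2011). Put $\nu_t=20\eta_te^{-t}\operatorname{tr}\{\tilde\Sigma(t_0)\}$, let $\hat t$ minimize

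$$G(t)=\nu_t+\max_{t_0\le t'\le t}\{\|\hat\Sigma(t)-\hat\Sigma(t')\|_2-\nu_{t'}\}_+,$$

and set $\hat\Sigma=\hat\Sigma(\hat t)$. This takes polynomial time and requires no knowledge of $q$, $s_0$ or the variances.

Let $B(\tau)$ be the spectral norm of the matrix with entries $\min(|\sigma^*_{uv}|,\tau\sigma_u\sigma_v)$. Spectral measures of sparsity of this kind go back to El Karoui (2008).

THEOREM 1. *Suppose that Condition 1 holds and that $t_0\le t_1$. With probability at least $1-\delta$,*

$$\|\hat\Sigma-\Sigma^*\|_2\le\min_{t_0\le t\le t_1}\{12B(\eta_t)+120\eta_te^{-t}T\}.\tag{3}$$

*Suppose further that $\Sigma^*\in\mathcal U_q(s_0)$, and put*

$$L=\log\Big(e+\frac{T}{s_0n^{\alpha q}}\Big),\qquad\tau=\Big\{\frac{L+\log(1/\delta)}n\Big\}^\alpha.$$

*If $\tau\le1/(7C_0)$, then on the same event*

$$\|\hat\Sigma-\Sigma^*\|_2\le230\,C_0\min(s_0\tau^{1-q},\,T\tau).\tag{4}$$

Since $\|\Sigma^*\|_2\le B(1)\le s_0$, the ratio $T/s_0$ is at most the effective rank, which is at most $p$. The assumptions behind (1) imply (2), so (1) is recovered by taking $\delta$ to be a negative power of $p$. Theorem 1 also applies when $p$ is arbitrarily large relative to $n$ and the smallest variance is arbitrarily close to zero.

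For equal variances, $L$ has the form familiar from the normal means problem (Donoho & Johnstone, 1994). Rigollet & Tsybakov (2012) discussed such logarithms for covariance matrices under other losses.

## 3. THE MINIMAX RATE FOR EVERY SEQUENCE OF SCALES

The trace is only one summary of the variances. To describe their full effect, fix scales $a_1\ge\cdots\ge a_p>0$, put $a_v=0$ for $v>p$, and define

$$S(x)=\int_0^xa_{\lceil y\rceil}^2\,\mathrm dy.$$

The function $S$ is concave, and for integer $x$ it is the sum of the $x$ largest squared scales. We treat the scales as known; § 6·1 explains how to estimate them. Write $r_{uv}=\sigma^*_{uv}/(a_ua_v)$.

*Condition* 2. For every $u$, $E|X_u|^{2+\varepsilon}\le a_u^{2+\varepsilon}$ and $\sum_v|r_{uv}|^q\le s$.

Denote this class by $\mathcal P_q(a,s)$. When $q=0$, the second requirement says that each row of $\Sigma^*$ has at most $s$ nonzero entries. With $\alpha=\varepsilon/(2+\varepsilon)$, put

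$$m=sn^{\alpha q},\qquad\tau_v=\min\Big\{1,\frac{\log(e+v/m)}n\Big\}^{\alpha},\qquad m_v=s\tau_v^{-q},$$

so that $s\le m_v\le m$.

THEOREM 2. *For all $n$, $p$, scales $a$, $s\ge2$, $q\in[0,1)$ and $\varepsilon\in(0,2]$,*

$$c\Phi\le\mathcal R\{\mathcal P_q(a,s)\}\le C\Phi,\qquad\Phi=n^{-\alpha}S(m)+\max_{v>m}\tau_va_v\{m_vS(m_v)\}^{1/2}.$$

*The lower bound remains valid for the subclass satisfying (2) with $\kappa=4$.*

The upper bound is attained by letting the level depend on the rank of the smaller scale. For $u\le v$, let $t_v=\lceil\log(e+v/m)\rceil$ and $\lambda_v=200(t_v/n)^\alpha$. Using the median of means, set

$$\hat\sigma_{uv}=\hat\sigma_{vu}=\mathcal S_{\lambda_va_ua_v}\{\tilde\sigma_{uv}(t_v)\}\tag{5}$$

if $8t_v\le n$, and set these entries to zero otherwise.

For example, when $q=0$, $\varepsilon=2$ and $\log p\le n$, the minimax error is of order

$$n^{-1/2}\Big[S(s)+\{sS(s)\}^{1/2}\max_{v>s}a_v\{\log(e+v/s)\}^{1/2}\Big].$$

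Taking equal scales shows that Theorem 1 is optimal at a fixed confidence level.

COROLLARY 1. *Fix $s_0,T>0$ and $p\ge2T/s_0$. Let $\mathcal Q$ consist of the distributions that satisfy (2) with $\kappa=4$ and have $\Sigma^*\in\mathcal U_q(s_0)$ and $\operatorname{tr}(\Sigma^*)\le T$. If $L\le n$ and $\tau=(L/n)^\alpha$, then*

$$\mathcal R(\mathcal Q)\ge c\min(s_0\tau^{1-q},\,T\tau).$$

## 4. FOURTH MOMENTS IN ALL DIRECTIONS

In the least favourable distributions for Theorem 2, many coordinates take large values of the same sign together. The next condition limits this behaviour. Let $Z_u=X_u/a_u$.

*Condition* 3. For every unit vector $x$, $E(x^{\mathrm T}Z)^4\le1$, and each row of $\Sigma^*$ has at most $s$ nonzero entries.

Denote this class by $\mathcal D(a,s)$. It contains every Gaussian distribution with this sparsity whose correlation matrix has norm at most $M$, provided that $a_u^2\ge3^{1/2}M\sigma^*_{uu}$. Define

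$$\bar S(x)=S(x)+x\max_{v>x}a_v^2\log(e+v/x),\qquad\mathcal K=\{1,2,4,\ldots\}\cap[1,s^2].$$

THEOREM 3. *For all $n$, $p$, scales $a$ and integers $s\ge2$,*

$$n\,\mathcal R\{\mathcal D(a,s)\}^2\le C\sum_{k\in\mathcal K}\log(ek)\,a_k^2\,\bar S(sk^{1/2}).\tag{6}$$

*If $n\ge s^2$, then*

$$n\,\mathcal R\{\mathcal D(a,s)\}^2\ge c\max_{1\le k\le s^2}a_k^2\,S(sk^{1/2}),\tag{7}$$

*and (7) holds already for the Gaussian members of the class.*

Since $\bar S(x)\le2S(x)\log(e+p)$ for $x\ge1$, the two bounds agree up to logarithmic factors for every sequence of scales. The quantity $sk^{1/2}$ has a simple interpretation. A variable that is weakly correlated with about $k^{1/2}$ of the $k$ leading variables cannot be detected, and row sparsity leaves room for about $sk^{1/2}$ such variables.

COROLLARY 2. *Let $a_v^2=v^{-\beta}$ with $0<\beta<1$, let $\varepsilon=2$, and let $n,p\ge s^2$. With constants depending only on $\beta$, we have $\mathcal R\{\mathcal P_0(a,s)\}\asymp s^{1-\beta}n^{-1/2}$, whereas*

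$$\mathcal R\{\mathcal D(a,s)\}\asymp s^{(1-\beta)/2}n^{-1/2}\qquad(\beta>1/3),$$

$$s^{1-2\beta}n^{-1/2}\lesssim\mathcal R\{\mathcal D(a,s)\}\lesssim s^{1-2\beta}n^{-1/2}\log s\qquad(\beta\le1/3).$$

The distributions that give the lower bound $s^{1-\beta}n^{-1/2}$ have bounded kurtosis and correlation matrices of norm at most $3/2$. Within that family of covariance matrices, therefore, coordinatewise fourth moments do not suffice for the Gaussian rate when the variances decay. Fourth moments in all directions do suffice, up to the logarithmic factor when $\beta\le1/3$.

## 5. PROOFS

*Proof of Proposition* 1. Put $r=1+\varepsilon/2$, so that $1-1/r=\alpha$ and $E|X_uX_v|^r\le(a_ua_v)^r$. For independent centred $W_i$ and $1\le r\le2$, we have $E|\sum W_i|^r\le2\sum E|W_i|^r$ (von Bahr & Esseen, 1965). Each block has at least $n/(16t)$ observations. The mean absolute error of a block average is therefore at most

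$$4a_ua_v(16t/n)^\alpha\le16a_ua_v(t/n)^\alpha.$$

By Markov's inequality, a block average exceeds the stated error with probability at most $0.08/x$. The median can do so only if at least $4t$ blocks do. This has probability at most $2^{8t}(0.08/x)^{4t}\le(ex)^{-4t}$.

For the last assertion take $a_u^2=\kappa\sigma^*_{uu}$, and note that $\kappa\ge1$ and that $\eta_t\le1/4$ implies $8t\le n$. □

*Proof of Theorem* 1. We use three elementary facts.

LEMMA 1. (i) *We have $|\mathcal S_\lambda(y)-\theta|\le|y-\theta|+\lambda$. If $|y-\theta|\le\lambda$, then also $|\mathcal S_\lambda(y)-\theta|\le|\theta|$.*

(ii) *If $t\ge1$ and $\operatorname{pr}(D>x)\le(ex)^{-4t}$ for all $x\ge1$, then $E\{D^2\mathbb 1(D>1)\}\le2e^{-4t}$.*

(iii) *If $|M_{uv}|\le P_{uv}+N_{uv}$ for matrices $P$ and $N$ with nonnegative entries, then $\|M\|_2\le\|P\|_2+\|N\|_{\mathrm F}$.*

*Proof.* The first claim in (i) is the triangle inequality. If $|y-\theta|\le\lambda$, then $\mathcal S_\lambda(y)$ lies between $0$ and $\theta$, which gives the second. The expectation in (ii) is at most $e^{-4t}(1+\int_1^\infty2x^{1-4t}\,\mathrm dx)$. Part (iii) follows from $|x^{\mathrm T}My|\le|x|^{\mathrm T}(P+N)|y|$. □

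Fix $t$, and put

$$D_{uv}=\frac{|\tilde\sigma_{uv}(t)-\sigma^*_{uv}|}{\eta_t\sigma_u\sigma_v},\qquad\bar D_{uv}=\max(D_{uv},D_{uu},D_{vv}).$$

Since $\eta_t\le1/4$, we always have $\lambda_{uv}\le2\eta_t\sigma_u\sigma_v(1+\bar D_{uv}/4)$. If $\bar D_{uv}\le1$, then also $\lambda_{uv}\ge\eta_t\sigma_u\sigma_v$. Lemma 1(i) gives

$$|\hat\sigma_{uv}(t)-\sigma^*_{uv}|\le\min(|\sigma^*_{uv}|,4\eta_t\sigma_u\sigma_v)+N_{uv},\qquad N_{uv}=4\eta_t\sigma_u\sigma_v\bar D_{uv}\mathbb 1(\bar D_{uv}>1).$$

By Lemma 1(ii), $E\|N\|_{\mathrm F}^2\le96\eta_t^2T^2e^{-4t}$, whatever the dependence between the entries. Hence $\|N\|_{\mathrm F}\le10\eta_te^{-t}T$ outside an event of probability $e^{-2t}$.

At level $t_0$, Lemma 1(ii) and Markov's inequality also give $\sum_u\sigma_u^2D_{uu}\mathbb 1(D_{uu}>1)\le T$ outside an event of probability $2e^{-4t_0}$. In that case $|\operatorname{tr}\{\tilde\Sigma(t_0)\}-T|\le2\eta_{t_0}T\le T/2$.

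The failure probabilities add up to at most $\sum_{t\ge t_0}e^{-2t}+2e^{-4t_0}\le\delta$. Put $b_t=4B(\eta_t)$, which is nondecreasing in $t$. By Lemma 1(iii), on the remaining event we have, for every $t$,

$$\|\hat\Sigma(t)-\Sigma^*\|_2\le b_t+\nu_t,\qquad\nu_t\le30\eta_te^{-t}T.$$

It follows that $G(\hat t)\le G(t)\le2b_t+2\nu_t$. If $\hat t\ge t$, then $\|\hat\Sigma-\hat\Sigma(t)\|_2\le G(\hat t)+\nu_t$. If $\hat t<t$, then $\|\hat\Sigma-\Sigma^*\|_2\le b_t+\nu_{\hat t}\le b_t+G(\hat t)$. In both cases $\|\hat\Sigma-\Sigma^*\|_2\le3b_t+4\nu_t$, which proves (3).

For (4), take $t=\max(t_0,\lceil2L\rceil)\le3\{L+\log(1/\delta)\}$ and put $\tau'=(t/n)^\alpha\le3^{1/2}\tau$. The assumption on $\tau$ ensures that $t\le t_1$. Bounding the spectral norm by the largest row sum and by the Frobenius norm, and using $\min(x,y)\le x^qy^{1-q}$, we obtain

$$B(\eta_t)\le C_0B(\tau')\le C_0\min\{s_0(\tau')^{1-q},T\tau'\}.$$

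Moreover, $Te^{-t/2}\le s_0n^{\alpha q}$ and $e^{-t/2}\le t^{-\alpha q}$. Thus $\eta_te^{-t}T$ obeys the same bound, and (4) follows from (3). □

*Proof of Theorem* 2. We begin with the upper bound for the estimator (5). If $8t_v\le n$ then $\lambda_v\le C\tau_v$, and otherwise $\tau_v\ge1/4$. Since $|r_{uv}|\le1$, Proposition 1 and Lemma 1 give, for $u\le v$,

$$|\hat\sigma_{uv}-\sigma^*_{uv}|\le CP_{uv}+N_{uv},\qquad P_{uv}=a_ua_v\min(|r_{uv}|,\tau_v),\tag{8}$$

where $N$ is symmetric and nonnegative, and

$$E(N_{uv}^2)\le Cn^{-2\alpha}a_u^2a_v^2\,t_ve^{-4t_v}\le Cn^{-2\alpha}\frac{a_u^2}{(1+u/m)^{3/2}}\,\frac{a_v^2}{(1+v/m)^{3/2}}.$$

Splitting $(0,\infty)$ into intervals of length $m$ shows that $\sum_va_v^2(1+v/m)^{-3/2}\le S(m)\sum_{i\ge1}i^{-3/2}$. Hence $\|N\|_{\mathrm F}\le Cn^{-\alpha}S(m)$ with probability at least $7/8$.

It remains to bound the norm of the upper triangular matrix $P$. Its columns with $v\le m$ have total Frobenius norm at most $Cn^{-\alpha}S(m)$. For the other columns, put $\theta_{uv}=\min(|r_{uv}|/\tau_v,1)\mathbb 1(u\le v)$. Then $\theta_{uv}\le|r_{uv}|^q\tau_v^{-q}$, so

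$$\sum_v\theta_{uv}\tau_v^q\le s,\qquad\sum_u\theta_{uv}\le m_v,\qquad\sum_ua_u^2\theta_{uv}\le S(m_v).$$

The third inequality follows from the second because $0\le\theta_{uv}\le1$. For a unit vector $y$ supported on $\{v>m\}$, the Cauchy–Schwarz inequality in each row yields

$$\|Py\|_2^2\le s\sum_{u,v}a_u^2a_v^2\tau_v^{2-q}\theta_{uv}y_v^2\le\max_{v>m}\tau_v^2a_v^2m_vS(m_v).$$

Lemma 1(iii), applied with $C(P+P^{\mathrm T})$, completes the upper bound.

For the lower bound we use Le Cam's argument. Suppose that $\|\Sigma_i-\Sigma_0\|_2\ge2x$ for $i=1,\ldots,J$, and that the law of the sample under $P_0$ is within total variation $1/4$ of its average law under $P_1,\ldots,P_J$. Then every estimator has error at least $x$ with probability at least $3/8$ under one of these distributions.

Let $A_0,\ldots,A_J$ be disjoint subsets of $[p]$, each of size at most $d$. Let $V$ be Bernoulli with mean $\pi$, and let $\zeta_u$ and $\xi_i$ be random signs, all independent. Define $P_0$ by

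$$X_u=\tfrac12a_u\{\zeta_u+\pi^{-1/(2+\varepsilon)}V\xi_i\}\qquad(u\in A_i),\tag{9}$$

with $X_u=a_u\zeta_u/2$ outside these sets. Define $P_i$ in the same way, except that $\xi_i=\xi_0$.

In each case $E|X_u|^{2+\varepsilon}\le a_u^{2+\varepsilon}$ and $\sigma^*_{uu}\ge a_u^2/4$, so (2) holds with $\kappa=4$. Each row has at most $2d-1$ nonzero off-diagonal entries $r_{uv}$, all equal to $\pi^\alpha/4$. Condition 2 therefore holds if $d=1$ or $d\pi^{\alpha q}\le s/4$.

For the first term of $\Phi$, take $d=\max(1,\lfloor m/4\rfloor)\ge m/8$, $\pi=1/(4n)$ and the single set $A_0=[d]\cap[p]$. Compare (9) with the distribution in which $V=0$. The total variation between the samples is at most $n\pi=1/4$. The covariance matrices differ in norm by $\pi^\alpha S(d)/4\ge cn^{-\alpha}S(m)$.

For the second term, fix $v$ with $m<v\le p$. Take $d=\max(1,\lfloor m_v/4\rfloor)$, which lies in $[m_v/8,m_v/2]$. Let $A_0=[d],A_1,\ldots,A_J$ be consecutive blocks of size $d$ in $[v]$, where

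$$J=\lfloor v/d\rfloor-1\ge\max\{1,v/(2m)\}.$$

Take $\pi=\min\{1,c\log(e+v/m)/n\}$, with $c\le1$ small enough that $n\pi\le\log(1+J/4)$. Then $c^{1/2}\tau_v\le\pi^\alpha\le\tau_v$, so Condition 2 holds, and

$$\|\Sigma_i-\Sigma_0\|_2\ge\tfrac14\pi^\alpha a_v\{dS(d)\}^{1/2}\ge c'\tau_va_v\{m_vS(m_v)\}^{1/2}.$$

Revealing $V$, all the $V\xi_i$ and all the $\zeta_u$ can only increase total variation. The likelihood ratio of $P_i$ to $P_0$ for one observation is then $1+V\xi_0\xi_i$. Under $P_0$, the product of the ratios for $i$ and $i'$ has mean $1+\pi\mathbb 1(i=i')$. The chi-squared divergence of the mixture is thus $\{(1+\pi)^n-1\}/J\le1/4$, and the total variation is at most $1/4$. □

*Proof of Corollary* 1. Take $a_u^2=T/p$ and $s=s_0p/T\ge2$. Since $\sigma^*_{uu}\le a_u^2$, the subclass in Theorem 2 is contained in $\mathcal Q$. Also $\log(e+p/m)=L$. If $p\le m$, then $L\le2$ and $\Phi=Tn^{-\alpha}\ge cT\tau$. If $p>m$, the term $v=p$ gives $\Phi\ge\tau m_pT/p=s_0\tau^{1-q}$. □

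*Proof of Theorem* 3. The following lemma is a special case of the main results of Abdalla & Zhivotovskiy (2022) and Oliveira & Rico (2024).

LEMMA 2. *Let $W\in\mathbb R^d$ be centred with covariance matrix $\Gamma$, and suppose that $E(x^{\mathrm T}W)^4\le K(x^{\mathrm T}\Gamma x)^2$ for all $x$. There is a constant $C_K$ such that, for $y\ge1$ and $n\ge C_K(d+y)$, an estimator depending only on the sample, $K$ and $y$ satisfies*

$$\|\hat\Gamma-\Gamma\|_2\le C_K\|\Gamma\|_2\{(d+y)/n\}^{1/2}$$

*with probability at least $1-e^{-y}$.*

We apply the lemma to all principal submatrices, with a weighted union bound as in Birgé & Massart (2001). For positive integers $j$ and finite sets $A$, define

$$\ell_j(v)=2\log(e+v/j),\qquad h(A)=\min_{j\ge1}\Big\{j+\sum_{v\in A}\ell_j(v)\Big\}.$$

Then $h(A)\ge1+2|A|$. Since $\sum_{v\ge1}e^{-\ell_j(v)}\le j/e$, we have $\sum_Ae^{-h(A)}\le\sum_{j\ge1}e^{-j+j/e}<2$.

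Let $R=(r_{uv})$, so that $\|R\|_2\le1$. Adding an independent standard normal vector to $Z_A$ gives a vector with covariance matrix $R_{AA}+I$, to which Lemma 2 applies with an absolute constant $K$. Take $y=h(A)+3$ and subtract $I$ from the estimate. If the sample size condition fails, estimate $R_{AA}$ by zero. With probability at least $1-2e^{-3}>7/8$, the resulting estimates satisfy

$$\|\tilde R^A-R_{AA}\|_2\le C_1\{h(A)/n\}^{1/2}\qquad\text{for all }A\subset[p],\tag{10}$$

where $C_1$ is an absolute constant.

Let $\hat R$ be any symmetric matrix with at most $s$ nonzero entries in each row that satisfies (10) in place of $R$; if there is none, take $\hat R=0$. Put $\hat\Sigma=D\hat RD$, where $D=\operatorname{diag}(a_u)$. On the event (10), the next lemma applies to $\Delta=n^{1/2}(\hat R-R)/(2C_1)$ and proves (6).

LEMMA 3. *Let $\Delta$ be symmetric with at most $2s$ nonzero entries in each row, and suppose that $\|\Delta_{AA}\|_2^2\le h(A)$ for all $A$. Then*

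$$\|D\Delta D\|_2^2\le C\sum_{k\in\mathcal K}\log(ek)\,a_k^2\,\bar S(sk^{1/2}).$$

*Proof.* Extend $\Delta$ by zeros beyond $p$, and let $k_*=\max\mathcal K>s^2/2$. For $k\in\mathcal K$, let $M_k$ be the submatrix of $D\Delta D$ with columns in $I_k=\{k,\ldots,2k-1\}$ and rows $v\ge k$. Let $M_\infty$ be the submatrix in which both indices are at least $2k_*$. The $M_k$ have disjoint sets of columns, so by symmetry

$$\|D\Delta D\|_2\le\|M_\infty\|_2+2\Big(\sum_{k\in\mathcal K}\|M_k\|_2^2\Big)^{1/2}.\tag{11}$$

For $u\le v$ we have $\Delta_{uv}^2\le h(\{u,v\})\le C\log(e+v)$. Bounding $\|M_\infty\|_2$ by the largest row sum gives

$$\|M_\infty\|_2^2\le Cs^2a_{k_*}^2\max_{v>s^2}a_v^2\log(e+v)\le C\log(ek_*)\,a_{k_*}^2\bar S(sk_*^{1/2}).$$

Now fix $k\in\mathcal K$ and a unit vector $w$ supported on $I_k$. Put $z=\Delta w$ and $j=\lceil sk^{1/2}\rceil\ge k$. Since $a_u\le a_k$ on $I_k$, it suffices by (11) to show that

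$$\sum_{v\ge k}a_v^2z_v^2\le C\log(ek)\,\bar S(sk^{1/2}).\tag{12}$$

We divide the indices into three sets.

First consider $k\le v\le j$. For every $i\ge k$ we have $\sum_{k\le v\le i}z_v^2\le h([2i])\le9i$. Summation by parts gives $\sum_{k\le v\le j}a_v^2z_v^2\le9S(j)$.

Next let $H=\{v>j:z_v^2>2\ell_j(v)\}$. Since $\ell_j\le4$ on $I_k$,

$$\sum_{v\in H}z_v^2\le h(I_k\cup H)\le j+4k+\tfrac12\sum_{v\in H}z_v^2.\tag{13}$$

Hence $\sum_{v\in H}a_v^2z_v^2\le10ja_j^2\le10S(j)$.

For the remaining indices we use sparsity. Fix $u\in I_k$ and let $H_u=\{v:\Delta_{vu}^2>2\ell_s(v)\}$. The argument of (13), applied to $\{u\}\cup H_u$ with $s$ in place of $j$, gives

$$\sum_{v\in H_u}\Delta_{vu}^2\le2\{s+\ell_s(u)\}\le Cs.$$

Outside $H_u$ we have $\Delta_{vu}^2\le2\ell_j(v)+4\log(j/s)\le4\log(ek)\ell_j(v)$. Column $u$ has at most $2s$ nonzero entries, so

$$\sum_v|\Delta_{vu}|\,\ell_j(v)^{-1/2}\le Cs\{\log(ek)\}^{1/2}.$$

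As $\|w\|_1\le k^{1/2}$, it follows that $\sum_v|z_v|\ell_j(v)^{-1/2}\le Cj\{\log(ek)\}^{1/2}$. For $v>j$ outside $H$ we have $|z_v|\le\{2\ell_j(v)\}^{1/2}$, and therefore

$$\sum_{v>j,\ v\notin H}a_v^2z_v^2\le Cj\{\log(ek)\}^{1/2}\max_{v>j}a_v^2\ell_j(v).$$

Since $j\le2sk^{1/2}$, the three bounds together prove (12). □

We turn to (7). The proof combines Assouad's method with a mixture argument, following Cai & Zhou (2012); related sparse random priors appear in Cai & Wu (2020).

Fix $k\le s^2$ with $a_k>0$, and put

$$g=\lfloor\{(k+1)/2\}^{1/2}\rfloor,\qquad J=\lfloor g(s-1)/2\rfloor.$$

Then $k^{1/2}/3\le g\le s-1$. Let $O=\{1,3,\ldots,2g^2-1\}\subset[k]$ and $F=\{2,4,\ldots,2J\}$. Indices above $p$ are treated as additional observed coordinates of $Z$ with $a_v=0$, which can only help the estimator.

Divide $O$ into $g$ groups of size $g$, and give each element of $O$ a set of $s-1$ slots. Independently for each group, choose a uniformly random injection from $F$ into the $g(s-1)$ slots of that group. Let $\gamma_v$, for $v\in F$, be independent fair bits. If $\gamma_v=1$, join $v$ to the owners of its $g$ slots.

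The resulting graph has degrees at most $s-1$. Let $\Lambda$ be its adjacency matrix, and take

$$Z\sim N(0,Q/3),\qquad Q=I+\rho\Lambda,\qquad\rho=1/(20n^{1/2}).$$

Because $n\ge s^2$, the row sums of $\rho\Lambda$ are at most $1/20$. Thus $X=DZ$ satisfies Condition 3.

We claim that every guess of $\gamma_v$ is wrong with probability at least $1/4$. Condition on the bits and slots of all other elements of $F$. Let $b$ be the indicator vector of the owners of the slots of $v$. It selects one element from each group, independently across groups and of $\gamma_v$. At least half the slots are free, so each element is selected with probability at most $2/g$.

Let $\Psi$ be the inverse of $Q$ with row and column $v$ removed. By the Neumann series, its absolute row sums are at most $2$. Write $f_0$ and $f_b$ for the densities of one observation when $\gamma_v=0$ and $\gamma_v=1$, and $Q_0$ and $Q_b$ for the corresponding matrices. Gaussian integration gives

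$$\int\frac{f_bf_{b'}}{f_0}=\det\{I-Q_0^{-1}(Q_b-Q_0)Q_0^{-1}(Q_{b'}-Q_0)\}^{-1/2}=(1-\rho^2b^{\mathrm T}\Psi b')^{-1}.$$

Let $b'$ be an independent copy of $b$, and put $y_u=\sum_w|\Psi_{uw}|b'_w$. Then $0\le y_u\le2$, $\sum_uy_u\le2g$ and $|b^{\mathrm T}\Psi b'|\le b^{\mathrm T}y\le2g$. With $\vartheta=2n\rho^2=1/200$, we obtain

$$E\{(1-\rho^2b^{\mathrm T}\Psi b')^{-n}\mid b'\}\le E(e^{\vartheta b^{\mathrm T}y}\mid b')\le\exp\Big\{\frac2g\sum_u(e^{\vartheta y_u}-1)\Big\}\le e^{8\vartheta}.$$

The chi-squared divergence between the two conditional laws of the sample is therefore at most $e^{1/25}-1$. Their total variation is below $1/2$, which proves the claim.

Let $x_u=1/a_u$ for $u\in O$ and $x_u=0$ otherwise. Then $\|x\|_2\le g/a_k$, and $(\Sigma^*x)_v=a_v\rho g\gamma_v/3$ for $v\in F$. Given an estimator $\hat\Sigma$, let $\hat\gamma_v$ indicate that $(\hat\Sigma x)_v>a_v\rho g/6$. Then

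$$\|\hat\Sigma-\Sigma^*\|_2^2\ge(a_k\rho/6)^2\sum_{v\in F}a_v^2\,\mathbb 1(\hat\gamma_v\ne\gamma_v).$$

The last sum is at most $S_F=\sum_{v\in F}a_v^2$ and has mean at least $S_F/4$. It is therefore at least $S_F/8$ with probability at least $1/7$, so $n\mathcal R^2\ge ca_k^2S_F$.

A two-point argument for the variance of the Gaussian variable $X_1$ also gives $n\mathcal R^2\ge ca_1^4\ge ca_k^2a_1^2$. Finally, $2J+1\ge g(s-1)\ge sk^{1/2}/6$, so by concavity

$$2S_F+a_1^2\ge S(2J+1)\ge S(sk^{1/2})/6.$$

Adding the two lower bounds proves (7). □

*Proof of Corollary* 2. For $1\le x\le s^2$ we have $S(x)\asymp\bar S(x)\asymp x^{1-\beta}$. In Theorem 2 the first term of $\Phi$ is then of order $s^{1-\beta}n^{-1/2}$, and the second is of no larger order. In Theorem 3,

$$a_k^2S(sk^{1/2})\asymp a_k^2\bar S(sk^{1/2})\asymp s^{1-\beta}k^{(1-3\beta)/2}.$$

If $\beta>1/3$, the sum in (6) is of the order of its first term, which matches (7) at $k=1$. If $\beta\le1/3$, the sum is at most a multiple of $s^{2-4\beta}(\log s)^2$, while (7) at $k=s^2$ is of order $s^{2-4\beta}$. □

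## 6. DISCUSSION

### 6·1. *Unknown scales in Theorems 2 and 3*

Theorem 1 estimates the variances itself and places no restriction on $p$. Theorems 2 and 3 use $s$ and the scales, but the scales are needed only up to a constant factor.

Suppose that the relevant condition holds with $a_u^2=\kappa\sigma^*_{uu}$ for a known $\kappa$, and that $\log(ep)/n$ is below a constant depending on $\kappa$ and $\varepsilon$. Apply Proposition 1 to half of the sample with $t=\lceil\log(ep)\rceil$. With probability at least $1-e^{-4}$, all the estimates $\hat a_u^2=4\kappa\tilde\sigma_{uu}(t)/3$ lie in $[a_u^2,5a_u^2/3]$.

Conditions 2 and 3 are preserved when the scales are increased, and the upper bounds are monotone and homogeneous in the ordered scales. Using the ordered $\hat a_u$ on the other half of the sample therefore changes only constants.

### 6·2. *Comparison with bounds based on expected suprema*

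For adaptive thresholding, Al-Ghattas & Sanz-Alonso (2025) use the expected supremum of the standardized process, which here is $\omega=E\max_u(X_u/\sigma_u)$. For Gaussian data we always have $L\le C(1+\omega^2)$.

To see this, take a maximal set of variables whose pairwise correlations are at most $1/2$, and let $N$ be its size. Every variable has correlation above $1/2$ with some member $u$ of this set. Since $\sum_v(\sigma^*_{uv})^2\le\|\Sigma^*\|_2\sigma^*_{uu}$, the variables attached to $u$ have total variance at most $4\|\Sigma^*\|_2$. Hence $T\le4Ns_0$, and Sudakov's inequality gives $\log N\le C\omega^2$.

No reverse inequality holds. If $\Sigma^*=\operatorname{diag}(2^{-v})$, then $L\le2$ while $\omega^2$ is of order $\log p$.

For rows with $s$ nonzero entries, the bound of Al-Ghattas & Sanz-Alonso (2024) has leading term $sa_1\max_va_v\{\log(v+1)/n\}^{1/2}$. Since $S(s)\le sa_1^2$, the rate in Theorem 2 with $\varepsilon=2$ is never of larger order, and it requires only four moments.

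### 6·3. *What remains open*

Theorem 3 leaves a logarithmic gap, which for polynomially decaying variances arises only when $\beta\le1/3$. Its estimator examines all principal submatrices, and we make no claim that it can be computed in polynomial time. The estimators in Theorems 1 and 2 have neither limitation. Our results concern covariance matrices only, and do not sharpen the precision matrix bounds of Avella-Medina et al. (2018).
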